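# Label-Free Local Metric Learning for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a local metric can improve Nadaraya-Watson (NW) regression when the input density is not smooth. For a twice differentiable target in $D$ dimensions and a density that is only bounded above and below, bandwidth selection cannot beat a worst-case mean square error (MSE) of order $N^{-4/(2D+4)}$. We show that a learned metric achieves $N^{-4/(D+5)}$, including on curved boundaries, and that it can be computed in polynomial time without any labels. The metric is a rank-one change of the Euclidean metric, along a direction at which a smoothed local halfspace depth is stationary. We also prove that an oracle who knows the target function cannot choose a metric with a better exponent. For Hölder densities of every order in $[0,1]$, we find the optimal exponent and show that metric learning divides the dimension penalty of bandwidth selection by $D$.

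## 1 Introduction

Given data $\{\mathbf x_i,y_i\}_{i=1}^N$ with $\mathbf x_i\in\mathbb R^D$ and $D\ge2$, the Nadaraya-Watson (NW) estimator [9, 16] predicts at a query $\mathbf x$ by

$$\widehat y(\mathbf x)=\sum_{i=1}^N w_iy_i,\qquad w_i=\frac{K(\mathbf x_i,\mathbf x)}{\sum_jK(\mathbf x_j,\mathbf x)}.\tag{1}$$

When more inputs fall on one side of the query than on the other, this average is biased even for a linear target.

Noh, Sugiyama, Kim, Park and Lee [11] proposed to correct the imbalance by giving each query its own Mahalanobis metric. Their metric is built from the gradients of the input density $p$ and of the target $y(\mathbf x)=\mathbb E[y|\mathbf x]$, and it cancels the leading bias for Gaussian data. However, the imbalance is worst where $\nabla p$ does not exist: where the density is rough, and at the edge of its support. It is natural to ask what a metric can do there, and what must be known to find it.

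One answer is to make the kernel thin along $\nabla y$. Kokot, Hemmady, Thiyageswaran and Meila [7] obtain such kernels from a recursion driven by gradients of the target. They prove a locally averaged MSE of order $N^{-4/(D+5)}$, assuming a $C^1$ density and a $C^4$ target with nonzero gradient and invertible Hessian. The kernel proportions behind this exponent, $\ell^2$ in one direction and $\ell$ in the others, are also used below. Their metric is tailored to one target, and their bound leaves open whether another metric could do better.

In this work, we show that neither gradient is needed. For any configuration of inputs, there is a direction $\mathbf u$ such that a kernel which is thin along $\mathbf u$ is exactly balanced in all directions orthogonal to $\mathbf u$. The resulting weights have small bias for all smooth targets at once. We then prove that knowledge of the target cannot improve the worst-case exponent. Table 1 summarizes the results, with locally linear regression (LLR) for comparison.

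| Input distribution | Metrics of bounded condition number (lower bound) | Best metric (upper and lower bounds) | LLR |
|---|---|---|---|
| Bounded density, or curved boundary | $N^{-4/(2D+4)}$ | $N^{-4/(D+5)}$ | $N^{-4/(D+4)}$ |
| $\alpha$-Hölder density, interior | $N^{-4/(D+4+\theta D)}$ | $N^{-4/(D+4+\theta)}$ | $N^{-4/(D+4)}$ |

Table 1: Worst-case MSE, with $\theta=(1-\alpha)/(1+\alpha)$. The interior lower bounds are for the Gaussian kernel and hold up to logarithmic factors.

The idea for finding $\mathbf u$ comes from Dupin's theorem of 1822. Among the hyperplanes through an interior point of a convex body, one that cuts off the least volume has that point as the barycenter of its section; see [13, Theorem 3 and Proposition 11]. The least volume fraction is Tukey's halfspace depth [15]. Dupin's theorem requires extra assumptions for general measures [10]. We use a smoothed version that holds for any finite data set and whose sections are exactly Mahalanobis kernels. Weighted and local depths have been studied as measures of centrality [6, 12], but we know of no earlier use of this identity to control regression bias.

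Section 2 sets up local metrics, and Section 3 describes the bias without assuming a smooth density. Section 4 presents the metric and its error. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Local Metrics in Kernel Regression

Write $\mathbf z_i=\mathbf x_i-\mathbf x$. Following [11], we use kernels

$$K(\mathbf x_i,\mathbf x)=k\big(\mathbf z_i^\top A\mathbf z_i/h^2\big),\qquad A=A^\top\succ0,\quad|A|=1,\tag{2}$$

where the metric $A$ and bandwidth $h$ may change with the query. The profile $k$ is either *Gaussian*, $k(t)=e^{-t/2}$, or *compact*. A compact profile is Lipschitz and nonincreasing, has $k(0)=1$, and is positive exactly on $[0,1)$. The Epanechnikov kernel is an example. We only use choices for which the denominator in Eq. (1) is positive, and we allow $h=\infty$, which gives uniform weights.

The pairs $(\mathbf x_i,y_i)$ are independent and identically distributed, with $\mathbf x_i\sim P$ and conditional variance at most $\sigma^2$. On a convex set containing the support of $P$, we assume that $|y(\cdot)|\le B$, that $\|\nabla y\|\le B$, and that $\nabla y$ is $B$-Lipschitz.

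We consider two conditions on the inputs near the query.

- **Condition $(G_d)$.** There is a map $\psi$ from the closed unit ball of $\mathbb R^d$ to $\mathbb R^D$ whose image contains $\mathbf x$. Its Jacobian has operator norm at most $\Lambda$ and is $\Lambda$-Lipschitz, with $\Lambda\ge1$. The measure $P$ is at least $c_0>0$ times the law of $\psi(\boldsymbol\zeta)$, where $\boldsymbol\zeta$ is uniform on the ball.
- **Condition $(H_\alpha)$**, $0\le\alpha\le1$. The measure $P$ has a density $p\le C_0$. On the ball of radius $r_0$ about $\mathbf x$, we have $p\ge c_0>0$ and $|p(\mathbf s)-p(\mathbf t)|\le C_0\|\mathbf s-\mathbf t\|^\alpha$.

Condition $(H_0)$ asks for no continuity, and every $(H_\alpha)$ implies $(G_D)$. If the density is bounded below on a union of closed balls of a fixed radius, then $(G_D)$ holds uniformly on that union, boundary included. Smaller values of $d$ cover data on manifolds.

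We write $Pg$ and $P_Ng$ for the population and sample means of a function $g$ of the input or of its offset $\mathbf z$. Positive constants $c$ and $C$ may change between lines. They depend only on $D$, $k$, and the parameters in the stated assumptions.

## 3 Bias of the Estimator Without a Smooth Density

### 3.1 Metric Effects on the Local Centroid

Define the centroid and spread of the weights by

$$\mathbf m=\sum_iw_i\mathbf z_i,\qquad v=\sum_iw_i\|\mathbf z_i\|^2 .$$

Taylor's theorem gives

$$\Big|\sum_iw_iy(\mathbf x_i)-y(\mathbf x)\Big|\le B\|\mathbf m\|+\frac B2v.\tag{3}$$

For weights that depend only on the inputs, the conditional MSE is therefore at most

$$\min\big\{(2B^2+\sigma^2)R(w),\ 4B^2+\sigma^2\big\},\qquad R(w)=\|\mathbf m\|^2+v^2+\sum_iw_i^2.\tag{4}$$

The quantity $R(w)$ can be computed without labels.

For a smooth density, the population centroid is proportional to $h^2A^{-1}\nabla p/p$ to leading order. The metric of [11] makes this vector orthogonal to $\nabla y$. For a rough density, the centroid can be of order $h$ and dominate Eq. (3). Our aim is to make the whole vector small.

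### 3.2 Existing Methods of Balancing the Weights

LLR enforces $\mathbf m=0$ by allowing negative weights. It attains the rate $N^{-4/(D+4)}$ without smoothness of the density [3, 14]. Other methods shift the center of the kernel [8] or multiply it by additional balancing weights [4, 5]. All of these leave the family in Eq. (2).

Within that family, bandwidth selection uses $A=I$. The regularization used in the experiments of [11] keeps the condition number of $A$ at most $101$. Neighborhoods of bounded shape are the appropriate choice for Lipschitz targets [1]. For smoother targets and rough densities, Section 5 shows that they lose a power of $N$.

## 4 Label-Free Metric for Nadaraya-Watson Regression

### 4.1 Nadaraya-Watson Regression for Non-Smooth Densities

We first state the guarantee. The algorithm it refers to is given in Section 4.2.

**Theorem** 1: *Algorithm 1 chooses $A$ and $h$ from the inputs alone, in time polynomial in $N$ and $D$, and without knowing $d$ or $\alpha$. The resulting NW estimator has the following properties.*

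*(a) Suppose that $(G_d)$ holds. If the kernel is Gaussian, suppose also that $d=D$ and that $P$ has a density at most $C_0$. Then*
$$\mathbb E\big(\widehat y(\mathbf x)-y(\mathbf x)\big)^2\le CN^{-4/(d+5)}.$$

*(b) Suppose that $(H_\alpha)$ holds, and let $\theta=(1-\alpha)/(1+\alpha)$. Then*
$$\mathbb E\big(\widehat y(\mathbf x)-y(\mathbf x)\big)^2\le CN^{-4/(D+4+\theta)}.$$

The metric is specified by a unit vector $\mathbf u$, a length $\ell$, and a thickness $\delta\le\ell$:

$$\frac A{h^2}=\frac I{\ell^2}+\frac{\mathbf u\mathbf u^\top}{\delta^2}.\tag{5}$$

Here $h$ is determined by $|A|=1$. We write

$$q_{\mathbf u}(\mathbf z)=\frac{\|\mathbf z\|^2}{\ell^2}+\frac{(\mathbf u^\top\mathbf z)^2}{\delta^2},\qquad k_{\mathbf u}(\mathbf z)=k(q_{\mathbf u}(\mathbf z)),\qquad S(\mathbf u)=\sum_ik_{\mathbf u}(\mathbf z_i).$$

Two geometric facts underlie the theorem. Proposition 2 says that some direction gives a balanced kernel. Lemma 3 says that every direction gives a kernel with enough mass.

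**Proposition** 2: *For any points $\mathbf z_1,\dots,\mathbf z_N$ and any $\ell,\delta>0$, there is a unit vector $\mathbf u$ such that*

$$(I-\mathbf u\mathbf u^\top)\sum_ik_{\mathbf u}(\mathbf z_i)\mathbf z_i=0.\tag{6}$$

*If $k$ is compact and $S(\mathbf u)>0$, the bias in Eq. (3) is at most $B(\delta+\ell^2/2)$.*

**Proof**: For $\mathbf u\in\mathbb R^D$, define

$$F(\mathbf u)=\sum_i\int_{-\infty}^{\mathbf u^\top\mathbf z_i/\delta}k\Big(\frac{\|\mathbf z_i\|^2}{\ell^2}+t^2\Big)\,dt.\tag{7}$$

This is a smoothed count of the nearby points in the halfspace $\mathbf u^\top\mathbf z\ge0$. It is continuously differentiable, with

$$\nabla F(\mathbf u)=\frac1\delta\sum_ik_{\mathbf u}(\mathbf z_i)\mathbf z_i.\tag{8}$$

At a minimizer of $F$ on the unit sphere, the gradient is a multiple of $\mathbf u$, which gives Eq. (6). For a compact profile, every point with positive weight satisfies $|\mathbf u^\top\mathbf z_i|\le\delta$ and $\|\mathbf z_i\|\le\ell$. Hence $\|\mathbf m\|=|\mathbf u^\top\mathbf m|\le\delta$ and $v\le\ell^2$. ∎

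**Lemma** 3: *Under $(G_d)$, we have $Pk_{\mathbf u}\ge c\,\delta\ell^{d-1}$ for every unit vector $\mathbf u$, whenever $\ell^2\le\delta\le\ell\le1$.*

**Proof**: Write $\mathbf x=\psi(\boldsymbol\xi)$, and let $\psi'$ denote the Jacobian. Choose a unit vector $\mathbf e\in\mathbb R^d$ of which $\psi'(\boldsymbol\xi)^\top\mathbf u$ is a multiple. Put $r=\ell/(2\Lambda)$ and $s=\delta/(4\Lambda)$, so that $r^2\le s\le r\le1/2$. Consider the points

$$\boldsymbol\zeta=(1-s/2)\boldsymbol\xi+\mathbf t,\qquad\|\mathbf t\|\le r/2,\quad|\mathbf e^\top\mathbf t|\le s/2,\quad\boldsymbol\xi^\top\mathbf t\le0.$$

They lie in the unit ball, because $\|\boldsymbol\zeta\|^2\le(1-s/2)^2+r^2/4\le1$. The allowed vectors $\mathbf t$ include half of an ellipsoid with semiaxes $s/2,r/2,\dots,r/2$. These points therefore fill at least a fraction $2^{-d-1}sr^{d-1}$ of the ball.

Each of them satisfies $\|\boldsymbol\zeta-\boldsymbol\xi\|\le r$ and $|\mathbf e^\top(\boldsymbol\zeta-\boldsymbol\xi)|\le s$. For $\mathbf z=\psi(\boldsymbol\zeta)-\mathbf x$, it follows that

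$$\|\mathbf z\|\le\Lambda r=\ell/2,\qquad|\mathbf u^\top\mathbf z|\le\Lambda s+\Lambda r^2/2\le\delta/2.$$

Thus $k_{\mathbf u}\ge k(1/2)>0$ on a set of probability at least $c_02^{-d-1}sr^{d-1}$. ∎

### 4.2 Depth Descent for Metric Learning

The proof of Proposition 2 uses only stationarity, so a global minimum of $F$ is unnecessary. Algorithm 1 looks for an approximately stationary direction at each pair of scales and compares the results using $R(w)$. Let $\kappa\ge1$ be twice the Lipschitz constant of $k$.

---
**Algorithm 1** Label-Free Local Metric Learning for NW Regression

**Input:** data $\{\mathbf x_i,y_i\}_{i=1}^N$ and query $\mathbf x$
**Output:** prediction $\widehat y(\mathbf x)$
**Procedure:**

1. Start a list of candidates with the uniform weights.
2. For each pair of powers of two with $1/N\le\delta\le\ell\le1$:
   - Set $M=\kappa N\ell^2/\delta^2$ and $\mathbf u=(1,0,\dots,0)^\top$.
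   - While $S(\mathbf u)\ge\ell^{-4}$ and the centroid of the kernel $k_{\mathbf u}$ has $\|(I-\mathbf u\mathbf u^\top)\mathbf m\|>\ell^2$, update
   $$\mathbf u\leftarrow\frac{M\mathbf u-\nabla F(\mathbf u)}{\|M\mathbf u-\nabla F(\mathbf u)\|}.$$
   - If $S(\mathbf u)>0$, add the weights $w_i=k_{\mathbf u}(\mathbf z_i)/S(\mathbf u)$ to the list.
3. Select the candidate with the smallest $R(w)$ and return $\sum_iw_iy_i$.
---

**Proposition** 4: *For any data, each while loop makes at most $12\kappa N^2$ updates, each costing $\mathcal O(ND)$ operations.*

**Proof**: The cost follows from Eq. (8). For a compact profile, $t\mapsto k(a+t^2)$ is $\kappa$-Lipschitz and vanishes when $a\ge1$. For the Gaussian profile, it is $e^{-a/2}$-Lipschitz, and $ae^{-a/2}\le1$. In both cases $\nabla F$ is $M$-Lipschitz on $\mathbb R^D$. Also, $0\le F\le3N$ and $\|\nabla F\|\le N\ell/\delta\le M$.

Put $\mathbf g=\nabla F(\mathbf u)$, $a=M-\mathbf g^\top\mathbf u$, and $b=\|(I-\mathbf u\mathbf u^\top)\mathbf g\|$. Then $\sqrt{a^2+b^2}=\|M\mathbf u-\mathbf g\|\le2M$. The updated vector $\mathbf u'$ satisfies

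$$F(\mathbf u')-F(\mathbf u)\le\mathbf g^\top(\mathbf u'-\mathbf u)+\frac M2\|\mathbf u'-\mathbf u\|^2=a-\sqrt{a^2+b^2}\le-\frac{b^2}{4M}.$$

An update occurs only if $b>\ell^2S(\mathbf u)/\delta\ge1/(\ell^2\delta)$. Each update therefore lowers $F$ by at least $1/(4\kappa N\ell^6)\ge1/(4\kappa N)$. ∎

### 4.3 Error of the Learned Metric

The direction depends on the sample, so we need concentration that is uniform over kernels. Let $\mathcal C$ be the class of sets $\{Q_1>0\}\cap\{Q_2>0\}$, where $Q_1,Q_2$ are polynomials of degree at most two. Call a function *layered* if it is an integral of indicators of sets in $\mathcal C$ against a positive measure of total mass at most $2$.

**Lemma** 5: *Let $N\ge2$ and $\eta=C(\log N)/N$, with $C$ large enough depending on $D$. There is an event $\mathcal E$ of probability at least $1-1/N$ on which every layered function satisfies*

$$|P_Ng-Pg|\le\sqrt{\eta\,Pg}+\eta.\tag{9}$$

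**Proof**: The class $\mathcal C$ has finite VC dimension depending only on $D$. The relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1] give the following, with $\eta_0=C(\log N)/N$. With probability at least $1-1/N$, every $E\in\mathcal C$ satisfies

$$P(E)-P_N(E)\le\sqrt{\eta_0P(E)},\qquad P_N(E)-P(E)\le\sqrt{\eta_0P_N(E)}.$$

These imply $|P_N(E)-P(E)|\le\sqrt{\eta_0P(E)}+\eta_0$. Integrating and applying the Cauchy-Schwarz inequality gives Eq. (9) with $\eta=2\eta_0$. ∎

In particular, on $\mathcal E$ we always have $P_Ng\le2Pg+2\eta$, and $P_Ng$ is within a factor two of $Pg$ when $Pg\ge16\eta$.

Every kernel in Eq. (2) is layered, since $K=\int_0^1\mathbf 1\{K>s\}\,ds$. So are the two functions

$$g_\pm(\mathbf z)=k_{\mathbf u}(\mathbf z)\big(\pm\mathbf u^\top\mathbf z/\delta\big)_+=\int_0^\infty\!\!\int_0^1\mathbf 1\{k_{\mathbf u}(\mathbf z)>s,\ \pm\mathbf u^\top\mathbf z>t\delta\}\,ds\,dt.$$

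Indeed, only pairs with $s<k(t^2)$ contribute, and they cover an area less than $2$.

**Proof of Theorem 1**: Proposition 4 gives the running time. By the second bound in Eq. (4), we may assume that $N$ is large. Set $\theta=1$ in part (a) and $d=D$ in part (b). For a large constant $L$, let $\ell$ be the smallest power of two that is at least $LN^{-1/(d+4+\theta)}$. Let $\delta$ be the smallest power of two that is at least $\ell^{1+\theta}$. The algorithm tries this pair, and $\ell^2\le\delta\le\ell$. With $V=\delta\ell^{d-1}$, we have

$$NV\ge L^{d+4+\theta}\ell^{-4},\qquad\eta/V\le C\ell^4\log N\to0.$$

We show that this candidate has $R(w)\le C\ell^4$ on $\mathcal E$. The theorem then follows from Eq. (4), since the complement of $\mathcal E$ contributes $\mathcal O(1/N)$.

By Lemmas 3 and 5, every unit vector satisfies $S(\mathbf u)\ge cNV\ge\ell^{-4}$ once $L$ is large enough. The loop therefore ends with

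$$\|(I-\mathbf u\mathbf u^\top)\mathbf m\|\le\ell^2,\qquad\sum_iw_i^2\le1/S(\mathbf u)\le\ell^4.$$

Next, $\sum_iw_iq_{\mathbf u}(\mathbf z_i)\le C$. This is immediate for a compact profile. For the Gaussian profile, it follows from $te^{-t/2}\le2e^{-t/4}$, the bound $Pe^{-q_{\mathbf u}/4}\le CV$ given by the bounded density, and Lemma 5. Consequently $v\le C\ell^2$ and $|\mathbf u^\top\mathbf m|\le C\delta$. In part (a) we have $\delta=\ell^2$, so that part is proved.

For part (b), let $\bar{\mathbf z}$ be the reflection of $\mathbf z$ in the hyperplane orthogonal to $\mathbf u$. The kernel is invariant under this reflection, so

$$Pg_+-Pg_-=\frac12\int k_{\mathbf u}(\mathbf z)\frac{\mathbf u^\top\mathbf z}{\delta}\big(p(\mathbf x+\mathbf z)-p(\mathbf x+\bar{\mathbf z})\big)\,d\mathbf z.$$

For $\|\mathbf z\|<r_0$, the two densities differ by at most $C_0|2\mathbf u^\top\mathbf z|^\alpha$. Elsewhere they differ by at most $C_0\le C_0\ell^2q_{\mathbf u}(\mathbf z)/r_0^2$. Rescaling the integral gives

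$$|Pg_+-Pg_-|\le C(\delta^\alpha+\ell^2)V\le C\delta^\alpha V,\qquad Pg_\pm\le CV.$$

Since $\mathbf u^\top\mathbf m=\delta N(P_Ng_+-P_Ng_-)/S(\mathbf u)$, Lemma 5 yields

$$|\mathbf u^\top\mathbf m|\le C\delta\big(\delta^\alpha+\sqrt{\eta/V}\big)\le C\ell^2\big(1+\delta\sqrt{\log N}\big)\le C\ell^2.$$

Here we used $(1+\theta)(1+\alpha)=2$. ∎

### 4.4 Interpretation of the Metric

Let $\mathbf a$ and $\mathbf b$ be the unit vectors along $\nabla p$ and $\nabla y$. The rank-two part of the metric in [11] has eigenvectors $\mathbf a\pm\mathbf b$, with eigenvalues proportional to $1\pm\mathbf a^\top\mathbf b$. It is therefore a multiple of $\mathbf a\mathbf a^\top+\mathbf b\mathbf b^\top$. A kernel that is thin along $\nabla y$ keeps the second term. Our metric keeps the first and extends it to densities that have no gradient.

To see this, suppose that $p$ is affine and nonconstant on the support of a compact kernel. The population centroid is then a nonzero multiple of $A^{-1}\nabla p$. It is parallel to $\mathbf u$ exactly when $\mathbf u=\pm\mathbf a$. At a jump of the density, at a boundary, or for a finite sample, $\mathbf a$ is undefined, but Eq. (6) still has a solution.

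A round kernel must shrink to radius $\ell^{1+\theta}$ in all $D$ directions to guarantee a centroid of order $\ell^2$. A balanced kernel shrinks in only one direction. This accounts for the penalties $\theta D$ and $\theta$ in Table 1.

Finally, the same weights serve every response. For example, $t\mapsto\sum_iw_i\mathbf 1\{y_i\le t\}$ is always a distribution function. Theorem 1 applies at every threshold for which $\Pr(y\le t\,|\,\mathbf x)$ has the assumed smoothness, however its gradient turns as $t$ varies.

## 5 Limits of Metric Learning

In this section, $y_i-y(\mathbf x_i)$ is standard Gaussian noise independent of the inputs. We call a choice of weights *noise-blind* if it is a function of the query, the inputs, $P$, the target function, and any independent data. This covers Algorithm 1, oracle metrics, and supervised metrics fitted on a separate sample of any size. The conditional MSE of such weights equals

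$$\Big(\sum_iw_iy(\mathbf x_i)-y(\mathbf x)\Big)^2+\sum_iw_i^2.\tag{10}$$

We repeatedly use the following consequence of the Cauchy-Schwarz inequality: if $n$ points carry total weight $W$, then $\sum_iw_i^2\ge W^2/n$. Throughout, $N$ is sufficiently large and $\Gamma\ge1$ is fixed.

### 5.1 Error at a Curved Boundary

The first bound matches Theorem 1(a) up to a constant, and it applies beyond kernel weights.

**Theorem** 6: *Let $P$ be uniform on the unit ball, let $\|\mathbf x\|=1$, and let $y(\mathbf t)=\mathbf x^\top\mathbf t$.*

*(a) Any noise-blind nonnegative weights that sum to one have MSE at least $cN^{-4/(D+5)}$ at $\mathbf x$.*

*(b) Any noise-blind NW estimator whose metric has condition number at most $\Gamma$ has MSE at least $cN^{-4/(2D+4)}$ at $\mathbf x$.*

**Proof**: The absolute bias is $\sum_iw_it_i$, where $t_i=1-\mathbf x^\top\mathbf x_i\ge0$.

(a) Let $\varepsilon=N^{-2/(D+5)}$. The cap of height $\varepsilon$ at $\mathbf x$ has probability at most $C\varepsilon^{(D+1)/2}$. By Markov's inequality, with probability at least $1/2$ it contains at most $C\varepsilon^{-2}$ inputs. If these carry at least half the weight, the variance is at least $c\varepsilon^2$. Otherwise the absolute bias is at least $\varepsilon/2$.

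(b) Let $\varepsilon=N^{-1/(D+2)}$ and work on $\mathcal E$. The weights are a mixture of uniform weights on the inputs in the ellipsoids $E=\{K>s\}$. Suppose that the shortest semiaxis $r$ of $E$ is at least $\varepsilon$, and put $r'=\min(r,1)$. Then $P(E)\le C(r')^D$. The ball of radius $r'/4$ about $(1-r'/2)\mathbf x$ lies in $E$ and has probability $(r'/4)^D$. Every input in it has $t_i\ge\varepsilon/4$. Since $\eta=o(\varepsilon^D)$, Lemma 5 shows that the average of $t_i$ over $E$ is at least $c\varepsilon$.

If such ellipsoids make up at least half of the mixture, the absolute bias is at least $c\varepsilon$. Otherwise, half the weight lies within distance $\sqrt\Gamma\varepsilon$ of $\mathbf x$. That region contains at most $CN\varepsilon^D=C\varepsilon^{-2}$ inputs, so the variance is at least $c\varepsilon^2$. ∎

### 5.2 Integrated Error in the Interior

A boundary has probability zero, so one might hope that an oracle metric does better at typical queries. The next theorem rules this out in the worst case. It also shows that the exponent in Theorem 1(b) is optimal for every $\alpha$.

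**Theorem** 7: *Use the Gaussian kernel, let $y(\mathbf t)=\|\mathbf t\|^2$, and fix $\alpha\in[0,1]$, with $\theta=(1-\alpha)/(1+\alpha)$.*

*(a) For each large $N$, there is a density $p$ on the unit ball such that every noise-blind choice of $A(\mathbf x)$ and $h(\mathbf x)$ satisfies*

$$\int_{\|\mathbf x\|\le1/8}\mathbb E\big(\widehat y(\mathbf x)-y(\mathbf x)\big)^2p(\mathbf x)\,d\mathbf x\ \ge\ \frac{c\,N^{-4/(D+4+\theta)}}{\log^5N}.$$

*The density is within a factor three of the uniform density, and is $\alpha$-Hölder on the ball with a constant depending only on $D$.*

*(b) For metrics of condition number at most $\Gamma$, the same statement holds with $\theta D$ in place of $\theta$.*

The difficulty is that an oracle can cancel the bias whenever it changes sign as the metric varies. We construct a density for which all kernels of sufficient mass have positive bias. Its level sets follow those of $y$, and it oscillates at about $\log\log N$ scales. The following lemma measures the effect of one oscillation, uniformly over kernel shapes.

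**Lemma** 8: *Let $\mathbf Z\sim\mathcal N(0,\Sigma)$ and $T=\mathbf b^\top\mathbf Z+\|\mathbf Z\|^2$. Put $\tau=\operatorname{tr}\Sigma$ and $s^2=\mathbf b^\top\Sigma\mathbf b$. There is an absolute constant $C_*\ge1$ such that, for every $\omega>0$,*

$$\big|\mathbb E[Te^{i\omega T}]-i\omega s^2e^{-\omega^2s^2/2}\big|\le C_*\tau.\tag{11}$$

**Proof**: Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_j$. Put $a_j=\omega\sigma_j$ and $\nu_j=\omega^2b_j^2\sigma_j$. Their sums are $a=\omega\tau$ and $\nu=\omega^2s^2$. The characteristic function of $T$ satisfies

$$\varphi(\omega)=\prod_j(1-2ia_j)^{-1/2}\exp\Big(-\frac{\nu_j}{2(1-2ia_j)}\Big),$$

$$\omega\varphi'=\varphi H,\qquad H=\sum_j\frac{ia_j}{1-2ia_j}-\sum_j\nu_j\frac{1-ia_j}{(1-2ia_j)^2}.$$

Since $\mathbb E[Te^{i\omega T}]=-i\varphi'$, it suffices to show that $|\varphi H+\nu e^{-\nu/2}|\le C_*a$.

Suppose that $a\ge1/4$, and let $\nu'=\sum_j\nu_j/(1+4a_j^2)$. Then $|\varphi|\le e^{-\nu'/2}$ and $|H|\le a+(1+a)\nu'$. Using $te^{-t/2}\le1$, we obtain the bound $2a+2\le10a$.

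Suppose that $a<1/4$. We have

$$|\log(1-2ia_j)|\le2a_j,\qquad\Big|\frac1{1-2ia_j}-1\Big|\le2a_j,\qquad\Big|\frac{1-ia_j}{(1-2ia_j)^2}-1\Big|\le4a_j.$$

Thus $\varphi=e^{-\nu/2+r_1}$ and $H=-\nu+r_2$, where $|r_1|\le a(1+\nu)$ and $|r_2|\le a(1+4\nu)$. From $|e^{r_1}-1|\le|r_1|e^{|r_1|}$, we get

$$|\varphi H+\nu e^{-\nu/2}|\le a\,e^{(1-\nu)/4}\big(1+4\nu+\nu(1+\nu)\big)\le C_*a.\quad∎$$

**Proof of Theorem 7**: Put $\varepsilon=\delta^{1+\alpha}$. Let $V=\delta\varepsilon^{(D-1)/2}$ in part (a) and $V=\delta^D$ in part (b). Determine $\delta$ by

$$NV\varepsilon^2=\log^2N.\tag{12}$$

Then $\varepsilon^2\ge N^{-4/(D+4+\theta)}$ in part (a), and $\varepsilon^2\ge N^{-4/(D+4+\theta D)}$ in part (b). We prove that the integrated MSE is at least $c\varepsilon^2/\log^5N$.

*Step 1: The density.* Define $\lambda_j=\delta^{1-2^{-j}}$, and let $J$ be the largest integer with $\delta^{-2^{-J}}\ge12$. For large $N$, we have $J\ge1$ and

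$$2^J\le\log N,\qquad\lambda_{j-1}\ge12\lambda_j\ \ (1\le j\le J),\qquad\lambda_{J+1}<12\delta,\qquad\lambda_{j+1}^2=\delta\lambda_j.\tag{13}$$

On the unit ball, take $p(\mathbf t)\propto f(\|\mathbf t\|^2)$, where

$$f(t)=1+\frac1{2C_*J}\sum_{j=1}^J\lambda_j^\alpha\sin(t/\lambda_j).$$

We have $1/2\le f\le3/2$ and $|f(t)-f(t')|\le|t-t'|^\alpha$. Hence $p$ has the stated properties.

*Step 2: The difficult queries.* For a constant $\rho\le1/8$ chosen in Step 3, let

$$G=\big\{\mathbf x:\ \rho/2\le\|\mathbf x\|\le\rho,\ \ \cos(\|\mathbf x\|^2/\lambda_j)\ge1/2\text{ for }1\le j\le J\big\}.$$

The set $\{t:\cos(t/\lambda)\ge1/2\}$ consists of intervals of length $2\pi\lambda/3$, repeated with period $2\pi\lambda$. Inside any interval of length at least $8\pi\lambda$, the complete ones cover at least one sixth of the length. By Eq. (13), we can apply this successively for $j=1,\dots,J$, starting from $[\rho^2/4,\rho^2]$. The density of $\|\mathbf x\|^2$ is bounded below on this interval, so

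$$P(G)\ge c\,6^{-J}\ge c/\log^3N.\tag{14}$$

*Step 3: The population bias.* Fix $\mathbf x\in G$. Let $K=K(\cdot,\mathbf x)$ be any allowed Gaussian kernel, and put $\Sigma=h^2A^{-1}$. Define $\beta=P(Ky)/PK-y(\mathbf x)$. We claim that, for a constant $C_1$,

$$PK\ge C_1V\quad\Longrightarrow\quad\beta\ge c\,\varepsilon/J.\tag{15}$$

Use the notation of Lemma 8 with $\mathbf b=2\mathbf x$, so that $T=y(\mathbf x+\mathbf Z)-y(\mathbf x)$. Let $\tau_0=1/216$.

First suppose that $\tau>\tau_0$. Then $\Sigma$ has a unit eigenvector $\mathbf e$ with eigenvalue above $\tau_0/D$. Translation by $\mathbf e/2$ sends $\{\|\mathbf t\|<1/8\}$ into $\{1/8\le\|\mathbf t\|\le1\}$. It multiplies $Kp$ by at least $c_1=e^{-D/(2\tau_0)}/3$. The probability measure proportional to $Kp$ therefore gives mass at least $c_1/2$ to $\{\|\mathbf t\|\ge1/8\}$. Thus $\beta\ge c_1/128-\rho^2$. We choose $\rho^2=c_1/256$, which proves Eq. (15) in this case.

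Now suppose that $\tau\le\tau_0$. We have

$$\beta=\frac{\mathbb E\big[Tf(\|\mathbf x\|^2+T)\,\mathbf 1\{\|\mathbf x+\mathbf Z\|\le1\}\big]}{\mathbb E\big[f(\|\mathbf x\|^2+T)\,\mathbf 1\{\|\mathbf x+\mathbf Z\|\le1\}\big]}.$$

The denominator is at most $3/2$. When the indicator vanishes, $\|\mathbf Z\|>1/2$ and hence $|T|\le12\|\mathbf Z\|^4$. Since $\mathbb E\|\mathbf Z\|^4\le3\tau^2$, removing the indicator changes the numerator by at most $54\tau^2\le\tau/4$.

The constant term of $f$ contributes $\mathbb ET=\tau$. For each oscillating term, Lemma 8 and $\mathbf x\in G$ give

$$\mathbb E\Big[T\sin\frac{\|\mathbf x\|^2+T}{\lambda_j}\Big]\ge\frac{s^2}{2\lambda_j}e^{-s^2/(2\lambda_j^2)}-C_*\tau.$$

Adding these contributions, we obtain

$$\frac32\,\beta\ \ge\ \frac\tau4+\frac1{4C_*J}\sum_{j=1}^J\lambda_j^{\alpha-1}s^2e^{-s^2/(2\lambda_j^2)}.\tag{16}$$

There are three possibilities.

- If $\tau\ge\varepsilon$, the first term gives $\beta\ge c\varepsilon$.
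- If $\tau<\varepsilon$ and $s\ge12\delta$, then $\lambda_{J+1}<s\le\sqrt\tau\le\lambda_1$. Choose $j\in\{1,\dots,J\}$ with $\lambda_{j+1}\le s\le\lambda_j$. By Eq. (13), the $j$-th summand is at least $e^{-1/2}\delta\lambda_j^\alpha\ge e^{-1/2}\varepsilon$. Hence $\beta\ge c\varepsilon/J$.
- If $\tau<\varepsilon$ and $s<12\delta$, the variance of $\mathbf Z$ along $\mathbf x$ is at most $(12\delta/\rho)^2$. In part (a), Hadamard's inequality gives $|\Sigma|\le C\delta^2\varepsilon^{D-1}$. In part (b), the bound on the condition number gives $|\Sigma|\le C\delta^{2D}$. In both parts, $PK\le C|\Sigma|^{1/2}<C_1V$ for a suitable $C_1$.

This proves Eq. (15).

*Step 4: The sample error.* Work on $\mathcal E$, which controls all queries and kernels simultaneously.

Suppose that $PK\ge C_1V$. On the unit ball, $Ky=\int_0^1\int_0^1\mathbf 1\{K>a,\ y>t\}\,da\,dt$ is layered and at most $K$. By Lemma 5 and Eq. (12),

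$$\Big|\frac{P_N(Ky)}{P_NK}-\frac{P(Ky)}{PK}\Big|\le C\sqrt{\eta/V}\le\frac{C\varepsilon}{\sqrt{\log N}}.$$

This is $o(\varepsilon/J)$, because $J=\mathcal O(\log\log N)$. By Eq. (15), the conditional bias is at least $c\varepsilon/J$.

Suppose instead that $PK<C_1V$. Put $\mu=3C_1V$ and

$$E_t=\{\mathbf x+\mathbf z:\ \mathbf z^\top\Sigma^{-1}\mathbf z<t\}.$$

Since $P(E_2)\le e\,PK<\mu<1$, there is $t_*\ge2$ with $P(E_{t_*})=\mu$. Contraction toward $\mathbf x$ maps the unit ball into itself, and $p$ varies there by a factor of at most three. Hence $P(E_{jt_*})\le3j^{D/2}\mu$ for every $j\ge1$.

By Lemma 5, $E_{t_*}$ contains between $N\mu/2$ and $2N\mu$ inputs. Their kernel values sum to at least $(N\mu/2)e^{-t_*/2}$. The kernel values of all other inputs sum to at most

$$\sum_{j\ge1}6N\mu\,(j+1)^{D/2}e^{-jt_*/2}\le CN\mu\,e^{-t_*/2}.$$

A fixed fraction of the weight therefore lies on at most $2N\mu$ inputs. This gives $\sum_iw_i^2\ge c/(NV)=c\varepsilon^2/\log^2N$.

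In either case, Eq. (10) is at least $c\varepsilon^2/\log^2N$ for every $\mathbf x\in G$. Since $\Pr(\mathcal E)\ge1/2$, Eq. (14) completes the proof. ∎

## 6 Conclusions

We have determined the best worst-case exponent that a local metric gives NW regression when the input density is rough. With bandwidth selection, a merely bounded density doubles the effective dimension. With a learned metric it adds exactly one, and the metric can be found from the inputs alone. LLR remains faster by that one dimension. At a curved boundary, however, no noise-blind weighted average can close the gap.

The results are theoretical, and our constants depend on the dimension. The interior lower bound is proved for the Gaussian kernel and leaves a logarithmic gap. Neither lower bound covers metrics that adapt to the noise in the very labels being averaged. Since Proposition 2 holds for every data set, a remaining question is whether a label-free metric can attain an integrated error of order $N^{-4/(D+5)}$ for every input distribution on the unit ball.

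## References

[1] J. Bettinger, F. Portier, and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

[2] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[3] J. Fan. Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87:998–1004, 1992.

[4] P. Hall and B. Presnell. Intentionally biased bootstrap methods. *Journal of the Royal Statistical Society B*, 61:143–158, 1999.

[5] P. Hall, R. C. L. Wolff, and Q. Yao. Methods for estimating a conditional distribution function. *Journal of the American Statistical Association*, 94:154–163, 1999.

[6] D. Hlubinka, L. Kotík, and O. Vencálek. Weighted halfspace depth. *Kybernetika*, 46:125–148, 2010.

[7] A. Kokot, A. Hemmady, V. Thiyageswaran, and M. Meila. Local EGOP for continuous index learning. arXiv:2601.07061, 2026.

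[8] E. Mammen and J. S. Marron. Mass recentred kernel smoothers. *Biometrika*, 84:765–777, 1997.

[9] E. A. Nadaraya. On estimating regression. *Theory of Probability and Its Applications*, 9:141–142, 1964.

[10] S. Nagy, C. Schütt, and E. M. Werner. Halfspace depth and floating body. *Statistics Surveys*, 13:52–118, 2019.

[11] Y.-K. Noh, M. Sugiyama, K.-E. Kim, F. C. Park, and D. D. Lee. Generative local metric learning for kernel regression. In *Advances in Neural Information Processing Systems 30*, 2017.

[12] D. Paindaveine and G. Van Bever. From depth to local depth: a focus on centrality. *Journal of the American Statistical Association*, 108:1105–1119, 2013.

[13] Z. Patáková, M. Tancer, and U. Wagner. Barycentric cuts through a convex body. In *Symposium on Computational Geometry*, 2020. arXiv:2003.13536.

[14] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

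[15] J. W. Tukey. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, volume 2, pages 523–531, 1975.

[16] G. S. Watson. Smooth regression analysis. *Sankhyā A*, 26:359–372, 1964.
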